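# Globally Convergent Parallel Variable Distribution for Total Least Squares

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A weighted form of the parallel variable distribution method of Guo and Renaut for total least squares (TLS) is analyzed. It differs from the original by one scalar in the objective function. Suppose that the TLS problem has a solution and that the augmented data matrix has full column rank. If the weight starts large enough and is reduced slowly enough, then from every initial vector the distance to the solution set decays at an explicit linear rate. Neither bounded iterates nor distinct singular values are assumed. Restarts remove the need to know the two parameters, at a logarithmic cost. The convergence theorem for the unweighted method is also strengthened, and that method, with its optimal subspace update, is shown to converge to a saddle point on an open set of problems.

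KEY WORDS: Total least squares, Variable distribution, Global convergence, Saddle points.

AMS(MOS) subject classification: 65F20, 65F15, 90C06, 90C26

## 1. Introduction

Total least squares (TLS) seeks the perturbation of $[A,b]$ of least Frobenius norm that makes the system $Ax\approx b$, $A\in R^{m\times n}$, $m>n$, consistent [1]. Let $\sigma_1\ge\dots\ge\sigma_{n+1}$ and $\sigma'_1\ge\dots\ge\sigma'_n$ be the singular values of $[A,b]$ and $A$. We exclude the trivial case $\sigma_1=\sigma_{n+1}$. The Rayleigh quotient
$$\phi(x)=\frac{\|Ax-b\|^2}{1+\|x\|^2}\tag{1.1}$$
is bounded below by $\lambda=\sigma_{n+1}^2$, and the TLS solutions form the set $X=\{x:\phi(x)=\lambda\}$. The problem is *solvable* if $X\neq\emptyset$. It is *generic* if $\sigma'_n>\sigma_{n+1}$, in which case $X=\{x_{\rm TLS}\}$. A point $x$ is stationary for $\phi$ exactly when $(x^T,-1)^T$ is an eigenvector of $M=[A,b]^T[A,b]$.

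Guo and Renaut [2] minimize (1.1) by the parallel variable distribution (PVD) of Ferris and Mangasarian [3]. Each of $p$ processors solves a small TLS problem for one block of variables, and the results are combined. By their main result, [2, Theorem 3.3], the accumulation points of a bounded sequence of iterates are stationary, and such a sequence converges if the $\sigma_j$ are distinct. No rate is obtained, and the limit need not solve the TLS problem.

Related work leaves these points open. Linear rates for PVD are known under strong convexity [3] and under a weak sharp minimum condition [4], but $\phi$ has saddle points. Subspace correction for eigenvalue problems was studied in [5, 6]; see [7] for a recent energy-minimizing scheme. The guarantees of reaching the lowest eigenvalue that we know for such methods require a good initial vector. Coordinate gradient methods with small fixed steps avoid strict saddle points from almost every start [8, 9], without a bound on the time needed. A random-plane method for the Rayleigh quotient converges linearly in expectation, at a rate depending on the dimension [10]. The Gauss–Newton method of [11] converges for generic TLS problems, but it starts at the least squares solution and solves a full-size least squares problem in each step.

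Here we replace the number $1$ in (1.1) by $1+t$ and reduce $t$ during the iteration. For fixed $t$ this is the scaled TLS objective [12]. Scheduling a parameter that links least squares to TLS has been used for gradient learning rules [13]. Our contribution is a rule for $t$ that needs only one PVD step for each value, together with its analysis. The results are as follows.

1. For solvable problems with $\sigma_{n+1}>0$, and under explicit conditions on two parameters, the iterates approach $X$ linearly from every initial vector (Theorem 3.3). The bound is deterministic and holds from the first step. A restarted version needs no spectral information and also has a bound free of singular value gaps (Theorem 4.1).
2. For the unweighted method, one accumulation point suffices for linear convergence of the objective values. The iterates then converge linearly if the limiting singular value is simple, and under further conditions if it is multiple (Theorem 3.4).
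3. The unweighted method with the subspace update $S_p$ converges to a saddle point on an open set of generic problems and initial vectors (Theorem 5.1). Thus even an "almost every start" version of the first result is false for it.

We describe the blocks by $p$ index sets that cover $\{1,\dots,n\}$ and may overlap. The matrix $R_i$ extracts block $i$ of a vector, $V_i$ is the range of $R_i^T$, and $A_i=AR_i^T$. We write $B=A^TA$ and $c=A^Tb$. Exact arithmetic is assumed.

Section 2 develops the algorithm and Section 3 proves its convergence. Costs and parameters are treated in Section 4, the test problem in Section 5, and conclusions in Section 6.

## 2. Algorithms

### 2.1. Development

For $t\ge0$ define
$$N_t(x)=1+t+\|x\|^2,\qquad \phi_t(x)=\frac{\|Ax-b\|^2}{N_t(x)}.\tag{2.2}$$
At the current point $x$, processor $i$ computes
$$Y_i=x+d_i\in\operatorname{argmin}\{\phi_t(y):y\in x+V_i\}.\tag{2.3}$$
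Let $\bar x_i$ be $x$ with block $i$ set to zero, and let $\beta_i^2=1+t+\|\bar x_i\|^2$. The substitution $y=\bar x_i+\beta_iR_i^Tw$ turns (2.3) into the TLS problem for $[A_i,(b-A\bar x_i)/\beta_i]$. This is the local problem of [2] with $t$ added to $\beta_i^2$.

### 2.2. Global Update

We call the new point $x^+$ *admissible* if
$$\phi_t(x^+)\le\min_i\phi_t(Y_i).\tag{2.4}$$
This is the property of the synchronization used in the proof of [2, Theorem 3.3], and we assume it throughout. The update is *strongly admissible* if also
$$\phi_t(x^+)\le\phi_t(x+\alpha d)\quad\text{for }0\le\alpha\le1,\qquad d=\sum_id_i.\tag{2.5}$$
It is *bounded* if $\|x^+-x\|\le\Gamma\max_i\|d_i\|$ for a fixed $\Gamma$. The updates of [2] fit these definitions as follows.

- **Subspace update ($S_p$):** Minimize $\phi_t(x+\sum_i\gamma_id_i)$ over $\gamma\in R^p$. This is strongly admissible. With a constraint $|\gamma_i|\le\gamma_{\max}$, where $\gamma_{\max}\ge1$, it is strongly admissible and bounded.
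- **Line search ($S_1$):** Minimize $\phi_t(x+\alpha d)$ over $\alpha\in R$. We always safeguard this step by taking the best of the resulting point and the $Y_i$. It is then strongly admissible.
- **Selection:** Take the best of the $Y_i$, $x+d$ and $x+d/p$. This is admissible and bounded.

### 2.3. Algorithm

**Algorithm 1.** (Weighted PVDTLS) Given $x^{(0)}$, $t_0\ge0$ and $\eta>0$, for $k=0,1,\dots$ do:

(a) **Parallelization:** Solve (2.3) for $i=1,\dots,p$, with $x=x^{(k)}$ and $t=t_k$.

(b) **Synchronization:** Form an admissible update $x^{(k+1)}$, and set
$$\rho_k=\frac{N_{t_k}(x^{(k+1)})}{N_{t_k}(x^{(k)})},\qquad t_{k+1}=t_k\max\{0,\,1-\eta\rho_k\}.\tag{2.6}$$

The choice $t_0=0$ gives the *unweighted* method of [2].

## 3. Convergence analysis

Until Section 3.2 we assume that the problem is solvable and that $\lambda>0$. Put $H=B-\lambda I$ and fix $x^*\in X$. The quadratic
$$f(x)=\|Ax-b\|^2-\lambda(1+\|x\|^2)=(x-x^*)^TH(x-x^*)\tag{3.7}$$
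has the second form because it is nonnegative and vanishes at $x^*$. Thus $H$ is positive semidefinite and nonzero, and $X=x^*+\ker H$. Moreover,
$$\lambda-\phi_t(x)=\frac{\lambda t-f(x)}{N_t(x)}.\tag{3.8}$$
The convex sets $\{\phi_t\le\lambda\}=\{f\le\lambda t\}$ contain any given point when $t$ is large, and they shrink to $X$ as $t\to0$. We show that (2.6) keeps the iterates inside them.

The rate involves the additive Schwarz preconditioner [14]
$$P=\sum_iR_i^T(A_i^TA_i)^{-1}R_i.$$
Let $\omega$ and $\delta$ be the smallest positive eigenvalues of $PH$ and $H$, respectively. Let $\Lambda\ge1$ be the smallest constant such that
$$\Big\|A\sum_ih_i\Big\|^2\le\Lambda\sum_ih_i^THh_i\qquad\text{for all }h_i\in V_i.\tag{3.9}$$
Such a constant exists exactly when $\sigma_{\min}(A_i)>\sigma_{n+1}$ for all $i$; otherwise put $\Lambda=\infty$. Define
$$\kappa=\frac\theta\omega,\qquad \theta=\begin{cases}2p&\text{for admissible updates},\\ \min\{2p,24\Lambda\}&\text{for strongly admissible updates}.\end{cases}\tag{3.10}$$

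**Lemma 3.1.** *For $x\in R^n$ let $v=H(x-x^*)$, $h_i=-R_i^T(A_i^TA_i)^{-1}R_iv$, $a_i=\|Ah_i\|^2$ and $G(x)=\sum_ia_i=v^TPv$. Then*
$$f(x+h_i)=f(x)-a_i-\lambda\|h_i\|^2,\tag{3.11}$$
$$\omega f(x)\le G(x)\le\tfrac12\theta f(x).\tag{3.12}$$
*In particular, $\kappa\ge2$.*

**Proof:** The identities $v^Th_i=-a_i$ and $h_i^THh_i=a_i-\lambda\|h_i\|^2$ give (3.11).

The matrix $H^{1/2}PH^{1/2}$ has the kernel of $H$ and the positive eigenvalues of $PH$. Evaluating its quadratic form at $H^{1/2}(x-x^*)$ gives $G\ge\omega f$.

By (3.11), $a_i\le f(x)$, so $G\le pf$. If $\Lambda<\infty$ and $h=\sum_ih_i$, then (3.9) gives $h^THh\le\|Ah\|^2\le\Lambda G$. Hence $G=-v^Th\le\sqrt{f\Lambda G}$, and $G\le\Lambda f$. $\square$

**Lemma 3.2.** *Suppose that $f(x)\le\lambda t$. Then $\phi_t$ attains its minimum on every affine subspace through $x$, and the update satisfies*
$$\big(\lambda-\phi_t(x^+)\big)N_t(x)\ \ge\ \tfrac12\big(\lambda t-f(x)\big)+\frac{G(x)}\theta.\tag{3.13}$$

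**Proof:** By (3.8), the function $\lambda-\phi_t(y)$ is nonnegative at $x$ and is at most $\lambda t/N_t(y)$, which tends to zero at infinity. A positive supremum on the subspace is therefore attained, and a zero supremum is attained at $x$.

Write $N=N_t(x)$, $G=G(x)$, $\mu_i=\phi_t(Y_i)$, $\mu=\phi_t(x^+)$, and
$$Q=\lambda-\phi_t(x),\qquad \Delta_i=\phi_t(x)-\mu_i,\qquad \Delta=\phi_t(x)-\mu.$$
Then $0\le Q\le\lambda$, $0\le\Delta_i\le\Delta\le\lambda$ and $QN=\lambda t-f(x)$. The left side of (3.13) is $(Q+\Delta)N$.

*Admissible updates.* Since $a_i\ge\lambda\|h_i\|^2$, (3.11) gives $2\lambda\|h_i\|^2\le f(x)\le\lambda t$. Therefore
$$N_t(x+h_i)\le1+t+2\|x\|^2+2\|h_i\|^2\le2N.$$
From $\mu_i\le\phi_t(x+h_i)$, (3.8) and (3.11),
$$(Q+\Delta_i)N_t(x+h_i)\ge QN+a_i+\lambda\|h_i\|^2.\tag{3.14}$$
Choosing $i$ with $a_i\ge G/p$ yields $2(Q+\Delta)N\ge QN+G/p$. This is (3.13) with $\theta=2p$.

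*Strongly admissible updates.* Let $\Lambda<\infty$, and put $D=N\sum_i\Delta_i$. We bound $D$ from both sides. Subtracting $QN_t(x+h_i)$ from (3.14) and using $Q\le\lambda$ gives
$$2N\Delta_i\ge a_i-2Qx^Th_i.$$
For $h=\sum_ih_i$ we have $\lambda\|h\|^2\le\|Ah\|^2\le\Lambda G$, so
$$2Q|x^Th|\le2Q\sqrt{N\Lambda G/\lambda}\le G/2+2\Lambda QN.$$
Summing over $i$, we obtain
$$D\ge G/4-\Lambda QN.\tag{3.15}$$

For the upper bound, let $q_\nu(y)=\|Ay-b\|^2-\nu N_t(y)$ and $g_\nu=(B-\nu I)x-c$. The quadratic $s\mapsto q_{\mu_i}(x+sd_i)$ is nonnegative and vanishes at $s=1$, so it equals $(1-s)^2\Delta_iN$. Comparing coefficients and using $\mu_i\le\lambda$,
$$g_{\mu_i}^Td_i=-\Delta_iN,\qquad d_i^THd_i\le d_i^T(B-\mu_iI)d_i=\Delta_iN.\tag{3.16}$$
Put $w=\sum_i(\Delta-\Delta_i)d_i$. Since $g_\mu=g_{\mu_i}+(\Delta-\Delta_i)x$, (3.9) and (3.16) give
$$g_\mu^Td=-D+x^Tw,\qquad \|Ad\|^2\le\Lambda D,\qquad \lambda\|w\|^2\le\|Aw\|^2\le\Lambda\Delta^2D.$$
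Now apply (2.5) with $\alpha=1/\Lambda$, and use $\mu\ge0$ and $\Delta\le\lambda$:
$$0\le q_\mu(x+d/\Lambda)\le\Delta N-\frac D\Lambda+\frac{2x^Tw}\Lambda\le\Delta N-\frac D\Lambda+2\sqrt{\Delta N\cdot\frac D\Lambda}.$$
Hence $D/\Lambda\le(1+\sqrt2)^2\Delta N\le6\Delta N$. Together with (3.15), this gives
$$(Q+\Delta)N\ge\tfrac56QN+\frac G{24\Lambda},$$
which implies (3.13) with $\theta=24\Lambda$. $\square$

### 3.1. Convergence Proof

**Theorem 3.3.** *Suppose that the TLS problem is solvable and $\sigma_{n+1}>0$. Let $x^{(0)}\in R^n$ be arbitrary, and let*
$$t_0\ge\|Ax^{(0)}-b\|^2/\lambda,\qquad 0<\eta\le1/\kappa.\tag{3.17}$$
*Then the local problems and the updates listed in Section 2.2 have solutions at every step of Algorithm 1. With $C_0=t_0N_{t_0}(x^{(0)})^\eta$, the following hold.*

1. *For all $k\ge0$,*
$$\phi_{t_k}(x^{(k)})\le\sigma_{n+1}^2\le\phi(x^{(k)})\le(1+t_k)\sigma_{n+1}^2,\qquad t_k\le C_0e^{-\eta k}.$$
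2. *For all $k\ge0$,*
$$\operatorname{dist}(x^{(k)},X)^2\le\frac\lambda\delta\,C_0e^{-\eta k}.$$
*In particular, $x^{(k)}\to x_{\rm TLS}$ for every generic problem.*
3. *If the update is bounded and $\sigma_{\min}(A_i)>\sigma_{n+1}$ for all $i$, then $\|x^{(k)}-\hat x\|=O(e^{-\eta k/2})$ for some $\hat x\in X$, whatever the multiplicity of $\sigma_{n+1}$.*

**Proof:** We first prove by induction that
$$f(x^{(k)})\le\lambda t_k.\tag{3.18}$$
For $k=0$ this follows from (3.17). Suppose it holds at step $k$. By Lemma 3.2 the subproblems have solutions. By Lemma 3.1, $\eta\le1/2$ and $G(x^{(k)})\ge\eta\theta f(x^{(k)})$. The right side of (3.13) is therefore at least $\eta\lambda t_k$. Multiplying by $\rho_k$ and using (3.8), we find
$$\lambda t_k-f(x^{(k+1)})\ge\eta\rho_k\lambda t_k,$$
which gives (3.18) at step $k+1$.

1. The bounds on $\phi_{t_k}$ and $\phi$ follow from (3.7), (3.8) and (3.18). Since $t_j$ is nonincreasing,
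$$\prod_{j<k}\rho_j\ge\frac{N_{t_k}(x^{(k)})}{N_{t_0}(x^{(0)})}\ge\frac1{N_{t_0}(x^{(0)})}.$$
The inequality $\rho\ge1+\log\rho$ then gives $\sum_{j<k}\rho_j\ge k-\log N_{t_0}(x^{(0)})$. By (2.6),
$$t_k\le t_0\exp\Big(-\eta\sum_{j<k}\rho_j\Big)\le C_0e^{-\eta k}.$$

2. This follows from (3.18) and $f(x)\ge\delta\operatorname{dist}(x,X)^2$.

3. At step $k$ we have $\phi_{t_k}(Y_i)\le\lambda$, so $f(Y_i)\le\lambda t_k$. The triangle inequality for the seminorm defined by $H$ gives $d_i^THd_i\le4\lambda t_k$. By (3.9), $\|d_i\|^2\le4\Lambda t_k$. A bounded update thus has $\|x^{(k+1)}-x^{(k)}\|=O(e^{-\eta k/2})$. The sequence converges at this rate, and its limit lies in $X$ by statement 2. $\square$

**Remark 3.1.** The condition $\sigma_{n+1}>0$ can always be arranged. Appending the rows $\tau I_{n+1}$, $\tau>0$, to $[A,b]$ adds $\tau^2$ to $\phi$ and $\lambda$, and leaves $f$, $H$ and $X$ unchanged. The theorem then applies to the extended data of any solvable problem.

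### 3.2. The Unweighted Method

In this subsection the data are arbitrary. As in [2], we suppose that the subproblems have solutions. The proof uses the familiar error bound and trapping arguments, compare [4, 15], with estimates normalized so that the iterates need not be bounded.

**Theorem 3.4.** *Let $\{x^{(k)}\}$ be generated by Algorithm 1 with $t_0=0$, and let $\phi_*$ be the limit of the nonincreasing sequence $\phi(x^{(k)})$.*

1. *If $\{x^{(k)}\}$ has no accumulation point, then $\sqrt{\phi_*}$ is a singular value of $A$.*
2. *If it has one, then $\sqrt{\phi_*}$ is a singular value of $[A,b]$. Every accumulation point is stationary and minimizes $\phi$ in each block. For all large $k$,*
$$\phi(x^{(k+1)})-\phi_*\le q\,\big(\phi(x^{(k)})-\phi_*\big),\qquad q=1-\frac{\delta_*}{16p\sigma_1^2},$$
*where $\delta_*$ is the smallest nonzero number among $|(\sigma'_j)^2-\phi_*|$.*
3. *In case 2, $\{x^{(k)}\}$ converges with error $O(q^{k/2})$ if either (a) $\sqrt{\phi_*}$ is a simple singular value of $[A,b]$, or (b) the update is $S_1$ or is bounded, and $\phi_*<\sigma_{\min}(A_i)^2$ for all $i$.*
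4. *If $\phi(x^{(k)})<(\sigma'_n)^2$ for some $k$, then $\|x^{(k)}-x_{\rm TLS}\|=O(q^{k/2})$.*

The inequalities in 3(b) hold as soon as the $p$ local problems of one iteration are generic, since then $\phi_*\le\phi(Y_i)<\sigma_{\min}(A_i)^2$.

**Proof:** Write $x=x^{(k)}$, $N=N_0(x)$ and $g=(B-\phi(x)I)x-c$. The vector $g$ consists of the first $n$ entries of $(M-\phi(x)I)(x^T,-1)^T$, so $\|g\|\le\sigma_1^2\sqrt N$. For $h=-R_i^TR_ig/\sigma_1^2$ we have $N_0(x+h)\le4N$ and
$$\big(\phi(x+h)-\phi(x)\big)N_0(x+h)=2g^Th+h^T(B-\phi(x)I)h\le-\|R_ig\|^2/\sigma_1^2.$$
Taking the block with the largest $\|R_ig\|$ and using (2.4) gives
$$\phi(x^{(k)})-\phi(x^{(k+1)})\ge\frac{\|g\|^2}{4p\sigma_1^2N}.\tag{3.19}$$
Hence $g/\sqrt N\to0$ as $k\to\infty$.

1. Here $\|x^{(k)}\|\to\infty$, so $(B-\phi_*I)x^{(k)}/\|x^{(k)}\|\to0$. Thus $B-\phi_*I$ is singular.

2. An accumulation point $x^\circ$ satisfies $\phi(x^\circ)=\phi_*$ and $(B-\phi_*I)x^\circ=c$, so it is stationary. Passing to the limit in $\phi_*\le\phi(x^{(k)}+h)$, $h\in V_i$, shows that it minimizes $\phi$ in each block. With $H_*=B-\phi_*I$,
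$$\phi(y)-\phi_*=\frac{(y-x^\circ)^TH_*(y-x^\circ)}{N_0(y)}\qquad\text{for all }y.\tag{3.20}$$
As $\phi$ is not constant, $H_*\ne0$. Put $\nu_k=\phi(x)-\phi_*$, $v=H_*(x-x^\circ)$ and $u_k=\|v\|/\sqrt N$. Then $0\le\nu_k\le u_k^2/\delta_*$ and $g=v-\nu_kx$. Once $\nu_k\le\delta_*/4$ we have $\nu_k\le u_k/2$, and so $\|g\|/\sqrt N\ge u_k/2$. By (3.19),
$$\nu_k-\nu_{k+1}\ge\frac{u_k^2}{16p\sigma_1^2}\ge(1-q)\nu_k.$$
This proves the claim, and also shows that $u_k=O(q^{k/2})$.

3. In case (a), $H_*$ is nonsingular, because every point of $x^\circ+\ker H_*$ is stationary with value $\phi_*$. The claim follows from
$$\|x-x^\circ\|\le\delta_*^{-1}u_k\Big(\sqrt{N_0(x^\circ)}+\|x-x^\circ\|\Big).$$

   In case (b), consider large $k$ with $\|x-x^\circ\|\le1$. The constants below do not depend on $k$. The number $\nu'=\phi(Y_i)-\phi_*$ lies in $[0,\nu_k]$, so $\nu'=O(\|v\|^2)$. The local optimality condition is $R_i(v+H_*d_i-\nu'(x+d_i))=0$, and $R_iH_*R_i^T$ is positive definite. Therefore
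$$d_i=-R_i^T(R_iH_*R_i^T)^{-1}R_iv+O(\|v\|^2).$$
The step $s=x^{(k+1)}-x$ is thus $O(q^{k/2})$ if the update is bounded or selects some $Y_i$.

   Otherwise $s$ is a multiple of $d=-P_*v+O(\|v\|^2)$, where $P_*$ is a fixed positive definite matrix. The map $H_*P_*$ is injective on the range of $H_*$, since $H_*P_*H_*z=0$ implies $(H_*z)^TP_*(H_*z)=0$. Consequently $\|d\|\le C\|H_*d\|$ for large $k$, and
$$\|s\|\le C\|H_*s\|\le C\big(u_k\sqrt N+u_{k+1}(\sqrt N+\|s\|)\big).$$
Again $s=O(q^{k/2})$.

   Now choose a large $k$ with $\|x^{(k)}-x^\circ\|<1/2$ for which the tail sum of these bounds is below $1/2$. By induction all later iterates stay within distance $1$ of $x^\circ$, and they converge at the stated rate.

4. Since $\phi_*<(\sigma'_n)^2$, case 1 is impossible. By interlacing, $\sigma_n\ge\sigma'_n>\sqrt{\phi_*}$. Thus $\sqrt{\phi_*}=\sigma_{n+1}$ is simple, and 3(a) applies. $\square$

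## 4. Computational Considerations

The weight changes only scalars in the subproblems. The matrices $A_i$ remain fixed, so the SVD updating used in [2] still applies, and the cost of an iteration is unchanged to leading order.

Let $L=\max_i\|A_i\|^2$. Since $P-I/L$ is positive semidefinite, $\omega\ge\delta/L$. For a generic problem this gives
$$\kappa\le\frac{2p\max_i\|A_i\|^2}{(\sigma'_n)^2-\sigma_{n+1}^2}.$$

For $S_1$ and $S_p$ the factor $p$ can be avoided. The matrix $APA^T$ is the sum of the orthogonal projectors onto the ranges of the $A_i$, so $\|A\sum_ih_i\|^2\le\lambda_{\max}(PB)\sum_i\|Ah_i\|^2$. If, for example, $\sigma_{\min}(A_i)^2\ge2\lambda$ for all $i$, then $\Lambda\le2\lambda_{\max}(PB)$ and
$$\kappa\le48\,\lambda_{\max}(PB)/\omega.$$
The rate then depends on the decomposition only through the quality of the preconditioner $P$.

The quantities in (3.17) are usually unknown. The following doubling scheme does not use them.

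**Algorithm 2.** Enumerate the pairs $(a,l)$ of positive integers in order of increasing $a+l$. For each pair, perform $3\cdot2^{a+l}$ iterations of Algorithm 1 from $x^{(0)}$, with $\eta=2^{-a}$ and $t_0=\exp(2^l)$. Abandon a run if a subproblem has no solution. Retain the iterate with the least value of $\phi$.

**Theorem 4.1.** *Suppose that $x^*\in X$ and $\sigma_{n+1}>0$. For any $x^{(0)}$ and $0<\varepsilon\le1$, put*
$$\kappa_\varepsilon=\min\Big\{\kappa,\ \frac{\theta L(1+\|x^*\|^2)}{\varepsilon\lambda}\Big\},\qquad K=\kappa_\varepsilon\log\max\Big\{e^2,\ \frac1\varepsilon,\ 1+\|x^{(0)}\|^2,\ \frac{\|Ax^{(0)}-b\|^2}\lambda\Big\}.$$
*Then Algorithm 2 finds a point with $\phi(x)\le(1+\varepsilon)\sigma_{n+1}^2$ within $24K\log_2(4K)$ iterations in total.*

**Proof:** In the notation of Lemma 3.1,
$$f(x)^2\le\|v\|^2\|x-x^*\|^2\le L\,G(x)\,N_0(x)N_0(x^*).$$
If $\phi(x)>(1+\varepsilon)\lambda$, then $f(x)>\varepsilon\lambda N_0(x)$. Together with (3.12), this shows that $G(x)\ge\theta f(x)/\kappa_\varepsilon$ at every such point. Also $\kappa_\varepsilon\ge2$, since $\kappa\ge2$, $\theta\ge2$ and $L\ge\lambda$.

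Take the least $a$ and $l$ with $2^a\ge\kappa_\varepsilon$ and $2^l\ge K/\kappa_\varepsilon$. In this run, the induction for (3.18) and the bound on $t_k$ remain valid until the required accuracy is reached. Here $C_0\le t_0(2t_0)^{1/2}\le t_0^2$. If the accuracy is not reached earlier, the last iterate has $t_k\le t_0^2\exp(-3\cdot2^l)=1/t_0\le\varepsilon$, and so reaches it.

Finally, $2^{a+l}\le4K$, and the total number of iterations is at most
$$\sum_{s=2}^{a+l}3(s-1)2^s\le6(a+l)2^{a+l}\le24K\log_2(4K).\qquad\square$$

## 5. A Test Problem

It is noted in [2] that the unweighted iteration can remain at a saddle point if it starts there, although convergence to a saddle was not seen in the experiments. We show that such convergence can persist under all small changes of the data and of the initial vector. The example includes the start $x^{(0)}=0$ used in those experiments.

**Theorem 5.1.** *Let $n=8$ and $m\ge9$, with three disjoint blocks of sizes $3,3,2$. There is a nonempty open set of triples $(A,b,x^{(0)})$, containing triples with $x^{(0)}=0$, on which the following hold. The problem is generic, and the $\sigma_j$ are positive and distinct. The unweighted method with update $S_p$ is well defined and converges to a saddle point $x^\circ$ with $\phi(x^\circ)=\sigma_n^2>\sigma_{n+1}^2$.*

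**Proof:** We analyze a quadratic model of the iteration and then control the remainder. In this proof $H$ denotes a variable symmetric $8\times8$ matrix.

*1. The model.* Write vectors as $(u,v,w)\in R^3\times R^3\times R^2$, with blocks $\{u_1,v_1,w_1\}$, $\{u_2,v_2,w_2\}$ and $\{u_3,v_3\}$. Let
$$H_0=\begin{bmatrix}S&E&0\\E&S&0\\0&0&W\end{bmatrix},\quad S=\begin{bmatrix}4&0&-3\\0&2&-3\\-3&-3&8\end{bmatrix},\quad E=\begin{bmatrix}0&\frac12&-1\\ \frac12&0&0\\-1&0&0\end{bmatrix},\quad W=\begin{bmatrix}4&3\\3&2\end{bmatrix}.$$
The matrices $R_iH_0R_i^T$ are $4I$, $2I$ and $8I$, and $S$ is positive definite. Put $\mathbf 1=(1,1,1)^T$ and $\xi=S\mathbf 1=(1,-1,2)^T$. The matrix
$$\Theta=-ES^{-1}=\frac1{20}\begin{bmatrix}3&1&4\\-7&-9&-6\\14&18&12\end{bmatrix}$$
has eigenvalues $\frac12,0,-\frac15$, with $\Theta\xi=\xi/2$ and $\mathbf 1^T\Theta=\mathbf 1^T/2$. Hence $S\pm E$ are positive definite. As $\det W=-1$, $H_0$ is nonsingular with exactly one negative eigenvalue.

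Let $Z=Z_H(g)$ have the three columns $R_i^T(R_iHR_i^T)^{-1}R_ig$, and define
$$T_H(g)=g-HZ(Z^THZ)^{-1}Z^Tg.$$
This map is homogeneous of degree one. It is smooth in $(H,g)$ for $H$ near $H_0$ and $g$ in narrow cones about $g_0=(\xi,0,0)$ and $(0,\xi,0)$. There $H$ is uniformly positive definite on the range of $Z$.

For $H=H_0$ and $g=(u,0,w)$ near $g_0$, scale the columns of $Z$ so that their $u$-parts form the identity. Then $Z^TH_0Z=S+O(\|w\|^2)$ and $Z^Tg=u+O(\|w\|^2)$. With $z=S^{-1}u$,
$$T_{H_0}(u,0,w)=\big(0,\ \Theta u,\ w-W\operatorname{diag}(z_1/u_1,z_2/u_2)\,w\big)+O(\|w\|^2).$$
The same formula holds with the first two components exchanged. At $u=\xi$ the matrix acting on $w$ is
$$I-W\operatorname{diag}(1,-1)=\begin{bmatrix}-3&3\\-3&3\end{bmatrix},$$
whose square is zero. Therefore $T_{H_0}^2(g_0)=g_0/4$, and the derivative of $T_{H_0}^2$ at $g_0$ maps $(u,0,w)$ to $(\Theta^2u,0,0)$. To first order, two steps erase the component $w$ that carries the negative curvature.

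*2. Stability of the direction.* Put $\ell(u,v,w)=\mathbf 1^Tu/2$. On the hyperplane $\ell=1$ define
$$F_H(y)=T_H^2(y)/\ell(T_H^2(y)).$$
Then $F_{H_0}(g_0)=g_0$. Let $J$ be the derivative there. On the subspace $\mathcal S=\{(u,0,w):\mathbf 1^Tu=0\}$ it acts as $(u,0,w)\mapsto(4\Theta^2u,0,0)$, with spectral radius $4/25$. Choose a norm $|\cdot|$ on $R^8$ such that $|Jh|\le|h|/4$ on $\mathcal S$.

By construction $Z_H(y)^TT_H(y)=0$. Each entry of this product is a symmetric bilinear form in $y$ and $T_H(y)$, so also $Z_H(T_H(y))^Ty=0$. In addition $Z_H(T_H(y))^TT_H^2(y)=0$. It follows that
$$F_H(y)-y\in\ker\ell\cap\ker Z_H(T_H(y))^T.$$
At $(H_0,g_0)$ these four linear conditions are independent and define $\mathcal S$. The subspace thus varies continuously near that point, and every linear map close to $J$ has norm at most $1/2$ on it.

Apply the integral mean value formula to $F_H(y')-F_H(y)$, and split $y'-y=(F_H(y)-y)+(y'-F_H(y))$. We obtain a ball $\Omega$ of radius $\varrho$ about $g_0$ in the hyperplane, and a constant $C$, such that
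$$|F_H(y')-y'|\le\tfrac12|F_H(y)-y|+C|y'-F_H(y)|\tag{5.21}$$
for all $y,y'\in\Omega$ and all $H$ near $H_0$. Shrinking the neighborhoods, we may assume that $y$ and $T_H(y)$ lie well inside the two cones and that $1/5\le\ell(T_H^2(y))\le1/3$.

*3. The TLS iteration.* Suppose that $x^\circ$ is a stationary point with $\|x^\circ\|<1$ and value $\mu$, and that $H=B-\mu I$ is near $H_0$. Put $e=x-x^\circ$ and $g=He$. As in (3.20), $\phi(x)-\mu=e^THe/N_0(x)$.

Let $V$ be a subspace on which $H$ is uniformly positive definite, and let $e$ be small. Every $s\in V$ with $\phi(x+s)\le\phi(x)$ satisfies
$$(e+s)^TH(e+s)\le C\|e\|^2(1+\|s\|^2),$$
and hence $s=O(\|e\|)$. A minimizer on $x+V$ therefore exists. Its value is $\mu+\nu$ with $\nu=O(\|e\|^2)$, and $g+Hs-\nu(x+s)$ is orthogonal to $V$. So $s$ differs by $O(\|e\|^2)$ from the minimizer of $(e+s)^TH(e+s)$ on $V$.

Taking $V=V_i$ shows that $-d_i$ equals column $i$ of $Z_H(g)$ up to $O(\|g\|^2)$. In the two cones each column has norm comparable to $\|g\|$. The span of the $d_i$ thus makes an angle $O(\|g\|)$ with the range of $Z_H(g)$. Taking this span as $V$ gives
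$$H(x^+-x^\circ)=T_H(g)+O(\|g\|^2),\tag{5.22}$$
uniformly in $H$ and $x^\circ$.

Write $H(x^{(2j)}-x^\circ)=r_jy_j$ with $\ell(y_j)=1$. By (5.22), applied twice, there is an $\bar r>0$ such that $y_j\in\Omega$ and $0<r_j<\bar r$ imply
$$0<r_{j+1}\le r_j/2,\qquad |y_{j+1}-F_H(y_j)|\le Cr_j.$$
If $0<r_0<\bar r$ and $y_0,\dots,y_j\in\Omega$, then summing (5.21) gives
$$|y_{j+1}-y_0|\le\sum_{i\le j}\big(|F_H(y_i)-y_i|+Cr_i\big)\le2|F_H(y_0)-y_0|+C'r_0,$$
with $C'$ independent of $j$. By induction, all $y_j$ lie in $\Omega$ provided that
$$0<r_0<\bar r,\qquad |y_0-g_0|+2|F_H(y_0)-y_0|+C'r_0<\varrho.\tag{5.23}$$
In that case $r_j\to0$, and $x^{(k)}\to x^\circ$.

*4. The data.* For small $r>0$ put $x^\circ=-rH_0^{-1}g_0$ and
$$M=\mu I_9+[I_8,x^\circ]^TH_0[I_8,x^\circ].$$
Take $\mu$ so large that $M$ is positive definite, and choose $[A,b]$ with Gram matrix $M$. The matrix $M-\mu I$ has exactly one negative and one zero eigenvalue. Thus $\mu=\sigma_n^2$ is simple, with eigenvector $((x^\circ)^T,-1)^T$, and $B-\mu I=H_0$. The start $x^{(0)}=0$ gives $r_0=r$ and $y_0=g_0$, so (5.23) holds.

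For nearby data, the simple eigenvalue $\sigma_n^2$, the corresponding stationary point and $H=B-\sigma_n^2I$ vary continuously. Hence (5.23) holds in a neighborhood of $(A,b,0)$. The limit is a saddle point because its Hessian $2H/N_0(x^\circ)$ is indefinite. Generic problems with positive, distinct singular values form an open dense set, and intersecting with it completes the proof. $\square$

Theorem 3.3 applies to every one of these problems. With the same initial vector and the same update, any parameters satisfying (3.17) give linear convergence to $x_{\rm TLS}$.

## 6. Conclusion

One additional scalar gives PVD a global guarantee for the TLS problem. For solvable problems with $\sigma_{n+1}>0$ and parameters satisfying (3.17), the iterates approach the solution set linearly from every start, with or without overlap. Restarts make the parameters unnecessary. Without the weight, the update $S_p$ can be attracted to a saddle point even for generic data. One case is left open: for the unconstrained update $S_p$ at a multiple singular value, we have not proved that the iterates converge to a single point.

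## REFERENCES

1. Van Huffel S, Vandewalle J. *The Total Least Squares Problem: Computational Aspects and Analysis*. SIAM: Philadelphia, 1991.
2. Guo H, Renaut RA. Parallel variable distribution for total least squares. *Numerical Linear Algebra with Applications* 2005; **12**:859-876.
3. Ferris MC, Mangasarian OL. Parallel variable distribution. *SIAM Journal on Optimization* 1994; **4**:815-832.
4. Solodov MV. New inexact parallel variable distribution algorithms. *Computational Optimization and Applications* 1997; **7**:165-182.
5. Maliassov SY. On the Schwarz alternating method for eigenvalue problems. *Russian Journal of Numerical Analysis and Mathematical Modelling* 1998; **13**:45-56.
6. Chan TF, Sharapov I. Subspace correction multi-level methods for elliptic eigenvalue problems. *Numerical Linear Algebra with Applications* 2002; **9**:1-20.
7. Hassan M, Stamm B, Theisen L. Energy-minimizing domain decomposition. arXiv:2609.31182, 2026.
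8. Lee JD, Panageas I, Piliouras G, Simchowitz M, Jordan MI, Recht B. First-order methods almost always avoid saddle points. arXiv:1710.07406, 2017.
9. Li Y, Lu J, Wang Z. Coordinate-wise descent methods for leading eigenvalue problem. arXiv:1806.05647, 2018.
10. Bresch J, Melnyk O. Stochastic Rayleigh-Ritz ascent: global linear convergence under a spectral gap. arXiv:2610.42071, 2026.
11. Fasino D, Fazzi A. A Gauss–Newton iteration for total least squares problems. *BIT Numerical Mathematics* 2018; **58**:281-299.
12. Paige CC, Strakoš Z. Scaled total least squares fundamentals. *Numerische Mathematik* 2002; **91**:117-146.
13. Cirrincione G, Cirrincione M. *Neural-Based Orthogonal Data Fitting: The EXIN Neural Networks*. Wiley: Hoboken, 2010.
14. Xu J. Iterative methods by space decomposition and subspace correction. *SIAM Review* 1992; **34**:581-613.
15. Absil PA, Mahony R, Andrews B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization* 2005; **16**:531-547.
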